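# A Phase Diagram for Label Noise and Learning Rate Annealing under Power-Law Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Two theories describe the implicit bias of stochastic gradient descent (SGD): on the logistic loss it maximizes the margin, and under label noise it minimizes sharpness. We show how the noise schedule and the learning rate schedule jointly decide between them, and we find a third outcome. Let the learning rate decay like $t^{-a}$ and the label flipping probability like $t^{-b}$, with $0<a<1$ and $b>0$. If $a+b>1$, SGD maximizes the margin. If $2a+b\le1$, it equalizes all margins and minimizes sharpness. If $a+b<1<2a+b$, it equalizes all margins and minimizes the norm, without weight decay.

For homogeneous networks of any degree $L\ge2$, we prove this at the level of KKT points. The result holds on the event that the rescaled iterates are bounded and accumulate only where the network is smooth with a nonsingular tangent kernel. For two-layer diagonal linear networks we prove almost sure convergence to global optima. There we need only data that can be interpolated, nonzero initial weights, and an explicit bound on the initial learning rate. Finally, we give a distribution and a range of sample sizes for which the test error of a diagonal network tends to $0$ in the new phase and to $1/2$ in the other two. For small enough learning rates, removing either the noise or the annealing also leaves the long-run error at chance level.

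## 1. Introduction

An overparameterized network can fit its training set in many ways, so its test error depends on which fit the optimizer selects. Label noise and learning rate annealing are two standard ways to influence this choice. We ask what they select when used together.

Without label noise, gradient descent on the logistic loss maximizes the margin of a linear classifier [22]. For homogeneous networks, Lyu and Li [12] show that its limit directions satisfy the Karush–Kuhn–Tucker (KKT) conditions for margin maximization, and Schechtman and Schreuder [20] treat stochastic and nonsmooth training. Moroshko et al. [14] describe the approach to this limit in diagonal networks.

With label noise of fixed strength and a small learning rate, SGD instead decreases the trace of the Hessian along the minimizers of the loss [2, 4, 11, 21]. This yields sparse recovery in diagonal networks [7, 11, 17]. More recent work treats convolutional networks [8], two-layer linear networks [26] and matrix sensing [27]. These results do not locate the boundary between the margin bias and the sharpness bias.

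Annealing has mostly been studied through separations on particular problems, for generalization [10, 15] or for optimization [16]. Our starting point is the work of Wei, Ren and Du [23], who argue that label noise and annealing are both necessary. For a two-layer ReLU network on the distribution of [10], they report errors $\tilde O(p^{3/2})$ and $\Omega(p)$ for runs stopped at prescribed loss values. They ask for results on general distributions.

In this work we let both the flipping probability and the learning rate decay polynomially, and we characterize the infinite-time limit with no distributional assumption. Three phases appear. One of them, minimum-norm interpolation of the labels, occupies a region of exponents that closes up if either ingredient is removed. The closest earlier results on this bias obtain it from explicit weight decay [3, 13] or, in diagonal networks, from vanishing initialization [25]. Here it arises from the schedules alone. To our knowledge, this phase and its two boundaries are new.

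Our proofs adapt the perturbed test function method [9], the limit-set argument of stochastic approximation [1], and the mirror descent description of diagonal networks [6, 25]. The sharpness drift that we recover is that of [2, 4, 11]. Our example uses the observation of Puli et al. [18] that equal margins can reveal a feature which margin maximization ignores.

## 2. Preliminaries

**Data.** The training set $\{(x^{(i)},y^{(i)})\}_{i=1}^N$, with $y^{(i)}\in\{\pm1\}$, is arbitrary except in Theorem 7.

**Parameterization.** The network is homogeneous of degree $L\ge2$, meaning that $f(c\theta;x)=c^Lf(\theta;x)$ for $c>0$. Its margins are $q_i(\theta)=y^{(i)}f(\theta;x^{(i)})$. Let $J$ be the Jacobian of $q=(q_1,\dots,q_N)$. The *tangent kernel* and the *sharpness* are
$$K=JJ^T,\qquad S=\operatorname{tr}K=\sum_i\|\nabla q_i\|^2 .$$
A special case with $L=2$ is the *diagonal network*
$$f(\theta;x)=\langle w,x\rangle,\qquad w=\theta^+\odot\theta^+-\theta^-\odot\theta^- .$$

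**Loss Function.** We use $\ell(z)=\log(1+e^{-z})$ and $\hat L(\theta)=\frac1N\sum_i\ell(q_i(\theta))$. If labels are flipped with probability $\delta$, the expected loss is minimized when all margins equal $\log\frac{1-\delta}{\delta}$. At such points the trace of its Hessian is proportional to $S$.

**Additional Notations.** We write $\Delta Y_t=Y_{t+1}-Y_t$, and $\mathbb E_t,\operatorname{Var}_t$ for moments conditioned on the past before step $t$. Constants $c,C>0$ do not depend on $t$, and $\tilde O$ hides powers of $\log t$. Unmarked norms are Euclidean.

## 3. Main Results

### 3.1. Training Algorithm

At step $t\ge1$ we independently draw $i_t$ uniformly from $[N]$ and $\xi_t\sim\mathrm{Bernoulli}(\delta_t)$, and set
$$\theta_{t+1}=\theta_t-\eta_t\nabla_\theta\,\ell\big((1-2\xi_t)\,q_{i_t}(\theta_t)\big),\qquad \eta_t=\eta t^{-a},\quad\delta_t=\delta t^{-b}.$$
Here $\eta>0$ and $0<\delta<1/2$. This is the update of [23], with decaying schedules. At points of nondifferentiability any fixed convention for the gradient may be used.

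The margins grow logarithmically, so we study the rescaled iterates
$$\vartheta_t=\frac{\theta_t}{m_t^{1/L}},\qquad m_t=\begin{cases}(1-a)\log t&\text{if }a+b>1,\\ \log\frac{1-\delta_t}{\delta_t}&\text{otherwise.}\end{cases}$$
Each pair of exponents is assigned a *limit problem*.

| Phase | Exponents | Limit problem |
|---|---|---|
| Margin | $a+b>1$ | $\min\frac12\lVert\vartheta\rVert^2$ subject to $q_i(\vartheta)\ge1$ for all $i$ |
| Norm | $a+b<1<2a+b$ | $\min\frac12\lVert\vartheta\rVert^2$ subject to $q_i(\vartheta)=1$ for all $i$ |
| Sharpness | $2a+b\le1$ | $\min S(\vartheta)$ subject to $q_i(\vartheta)=1$ for all $i$ |

We write $\Phi$ for the objective and $\mathcal M=\{\vartheta:q(\vartheta)=\mathbf 1\}$.

### 3.2. Assumptions

**Assumption 1 (Schedules)** *We have $0<a<1$, $b>0$ and $a+b\ne1$.*

**Definition 2 (Regularity)** *A point is regular if $q$ is $C^\infty$ near it and $K$ is nonsingular there. Let $\mathcal E$ be the event that $(\vartheta_t)$ is bounded and all of its limit points are regular.*

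A nonsingular kernel is the usual hypothesis in the sharpness theory [11]. For ReLU networks, regularity also excludes kinks. For diagonal networks we need no condition on the trajectory, only the following.

**Assumption 3 (Diagonal networks)** *Some $w$ satisfies $\langle w,x^{(i)}\rangle=y^{(i)}$ for all $i$. All coordinates of $\theta_1$ are nonzero, and $4\eta\max_i\|x^{(i)}\|_\infty\le1$.*

### 3.3. Main Theorems

**Theorem 4 (Homogeneous networks)** *Under Assumption 1, almost surely on $\mathcal E$, every limit point of $\vartheta_t$ is a KKT point of the limit problem.*

The next result gives conditions under which $\mathcal E$ is likely.

**Proposition 5** *Let Assumption 1 hold with $a+b<1$. Let $\mathcal K$ be a compact set of regular points, and let $\vartheta^\star\in\mathcal M\cap\operatorname{int}\mathcal K$ satisfy $\Phi>\Phi(\vartheta^\star)$ on $\mathcal M\cap\partial\mathcal K$. If SGD is started at time $t_0$ with $\vartheta_{t_0}=\vartheta^\star$, then the probability that $\vartheta_t$ ever leaves $\mathcal K$ tends to $0$ as $t_0\to\infty$.*

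This applies at every regular strict local minimizer. In the norm phase it applies at *every* point of $\mathcal M$ for fully connected networks with monomial activations and linearly independent inputs. Indeed, the first-layer gradient of $q_i$ has the form $b_i(x^{(i)})^T$, and Euler's identity gives $b_i\neq0$ when $q_i\ne0$. So we may take $\mathcal K=\{\|\vartheta\|\le2\|\vartheta^\star\|,\ \min_iq_i\ge1/2\}$.

**Theorem 6 (Diagonal networks)** *Under Assumptions 1 and 3, almost surely $w_t/m_t$ is bounded, and each of its limit points is a global solution of the following problem.*

1. *Margin phase: $\min\|w\|_1$ subject to $y^{(i)}\langle w,x^{(i)}\rangle\ge1$ for all $i$.*
2. *Norm phase: $\min\|w\|_1$ subject to $\langle w,x^{(i)}\rangle=y^{(i)}$ for all $i$.*
3. *Sharpness phase: $\min\sum_jc_j|w_j|$ subject to $\langle w,x^{(i)}\rangle=y^{(i)}$ for all $i$, where $c_j=\sum_i(x^{(i)}_j)^2$.*

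These limits can generalize very differently. Let $y$ be uniform on $\{\pm1\}$ and
$$x=(x_1,\ \epsilon y,\ \epsilon^2x_3),\qquad x_1\sim\mathcal N(0,I_d),\quad x_3\sim\mathcal N(0,I_{2d}),$$
with $y,x_1,x_3$ independent. Train a diagonal network from $\theta_1=\mathbf 1$, and let $\mathrm{err}_t=\Pr[yf(\theta_t;x)\le0]$ be its test error.

**Theorem 7 (Separation)** *Let $d<N\le3d/2$, and let $\epsilon$ be small enough depending on $d$. With probability at least $1-2e^{-cd}$ over the sample, where $c$ is an absolute constant, there is $\eta_0>0$, depending on the sample and on $\delta$, such that the following hold for learning rates at most $\eta_0$.*

1. *(Noise and annealing.) Under Assumption 1, almost surely $\mathrm{err}_t\to0$ in the norm phase and $\mathrm{err}_t\to1/2$ in the other two phases.*
2. *(No noise.) Without label flips, $\mathrm{err}_t\ge1/2-\epsilon$ at all times, for every learning rate schedule and every batch size.*
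3. *(No annealing.) If $a=0$, then $\mathrm{err}_t\to1/2$ in probability for every $b\ge0$.*

## 4. Discussion and Future Work

Under our hypotheses, the interaction of the two techniques is decided by two series. The margins are equalized when $\sum\eta_t\delta_t$ diverges polynomially. Sharpness then replaces the norm when $\sum\eta_t^2\delta_t$ also diverges. Annealing is what allows the first series to diverge while the second converges.

The results have limits. They are asymptotic, and the norm phase runs on the slow clock $\log\log t$, as margin maximization does. Theorem 4 is conditional on $\mathcal E$ and gives first-order optimality only. We do not treat the line $a+b=1$, limits at ReLU kinks, or the degree-one network of [23]. Part 3 of Theorem 7 concerns long runs with power-law noise, and does not rule out early stopping or other noise schedules. Removing the regularity hypothesis for general networks is the main open problem.

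## Appendix A. Outline of the Analyses

Let $\pi_i=1/(1+e^{q_i(\theta_t)})$, $g_t=\pi_{i_t}-\xi_t$ and $v_t=\delta_t(1-\delta_t)$. Since $\ell'(z)+\ell'(-z)=-1$, the update is $\Delta\theta_t=\eta_tg_t\nabla q_{i_t}(\theta_t)$. Here $|g_t|\le1$ and
$$\mathbb E_t[g_t\mid i_t=i]=\pi_i-\delta_t,\qquad \mathbb E_t[g_t^2\mid i_t=i]=v_t+(\pi_i-\delta_t)^2\le\delta_t+\pi_i^2.\tag{1}$$
By homogeneity,
$$\vartheta_{t+1}=(1-\omega_t)\big(\vartheta_t+h_tg_t\nabla q_{i_t}(\vartheta_t)\big),\tag{2}$$
where $h_t=\eta_tm_t^{1-2/L}$ and $\omega_t=1-(m_t/m_{t+1})^{1/L}\sim1/(Lt\log t)$.

Three effects compete in (2). The mean of the flips equalizes the margins at rate $h_t\delta_t$. Their variance reduces sharpness at rate $h_t^2\delta_t$. The growth of the margins acts as weight decay at rate $\omega_t$. The phases correspond to the three possible positions of $\omega_t$ relative to the other two rates.

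## Appendix B. Toolbox of Lemmas

We use three classical facts about adapted sequences. Each conclusion holds almost surely.

- **(F1)** [19] If $G_t,X_t,Y_t\ge0$ and $\mathbb E_t\Delta G_t\le Y_t-X_t$, then $\sum X_t<\infty$ on the event $\sum Y_t<\infty$.
- **(F2)** [5] If $X_t\ge0$ is uniformly bounded and determined by the end of step $t$, then $\sum X_t$ and $\sum\mathbb E_tX_t$ converge or diverge together. When they diverge, the ratio of their partial sums tends to $1$.
- **(F3)** A martingale converges on the event that its conditional variances are summable.

Below, $U_t$ is determined by the end of step $t$, while $B_t\ge0$ and $Y_t\ge0$ are determined before it. The hypotheses need only hold from some deterministic time on.

**Lemma 8** *Suppose $|U_t|\le t^{-c}$ and $\operatorname{Var}_tU_t\le t^{-c}B_t$. Fix $\varepsilon>0$. With probability tending to $1$ as $t_0\to\infty$,*
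$$\sum_{k=s}^{t-1}(U_k-\mathbb E_kU_k)\le\varepsilon+\varepsilon\sum_{k=s}^{t-1}B_k\qquad\text{for all }t>s\ge t_0.$$
*In particular, this holds almost surely for all large $s$.*

**Proof** Fix a large $s$ and let $\lambda=s^{c/2}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, for $k\ge s$ we have
$$\mathbb E_ke^{\lambda(U_k-\mathbb E_kU_k)}\le e^{\lambda^2k^{-c}B_k}\le e^{\lambda\varepsilon B_k}.$$
By the maximal inequality for nonnegative supermartingales, the claim fails for this $s$ with probability at most $e^{-\varepsilon s^{c/2}}$. Sum over $s\ge t_0$. ∎

**Lemma 9** *Let $\mathcal G_t$ be events determined before step $t$. Suppose that $\Delta Y_t\le U_t$ and $|U_t|\le t^{-c}$ on $\mathcal G_t$, and that on $\mathcal G_t\cap\{Y_t\ge\varepsilon\}$,*
$$\mathbb E_tU_t\le-B_t\le-1/t,\qquad\operatorname{Var}_tU_t\le t^{-c}B_t.$$
*Then $\limsup Y_t\le\varepsilon$ almost surely on the event that $\mathcal G_t$ holds eventually. Also, if $Y_{t_0}<\varepsilon$, then with probability tending to $1$ as $t_0\to\infty$, we have $Y_t\le2\varepsilon$ from $t_0$ through the first failure of $\mathcal G_t$.*

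**Proof** Apply Lemma 8 to $U_t\mathbb 1(\mathcal G_t,\,Y_t\ge\varepsilon)$. On a stretch $[s,t)$ where this indicator equals one, $Y_t\le Y_s+o(1)-\frac12\sum_{k=s}^{t-1}1/k$. So every late stretch ends. Each new stretch begins below $\varepsilon+o(1)$ and stays below $\varepsilon+o(1)$. ∎

## Appendix C. Proof of Theorem 4 and Proposition 5

The regular points form an open set, which is exhausted by countably many compact sets. So it suffices to fix a compact set $\mathcal K$ of regular points and work on the event that $\vartheta_t\in\mathcal K$ eventually.

All one-step estimates below are for $\vartheta_t\in\mathcal K$ and large $t$. The step (2) then stays in a slightly larger compact set of regular points. Along it, $q(\theta)$ and its first two derivatives are $\tilde O(1)$. Also $\|q(\theta_t)\|\le C\log t$ and $K(\theta_t)\succeq cI$.

### C.1. Equalization of the margins

In Sections C.1 to C.3 we assume $a+b<1$. Let $R_t=q(\theta_t)-m_t\mathbf 1$.

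**Lemma 10** *Almost surely, $R_t\to0$.*

**Proof** Define
$$\psi_t(z)=\int_0^z\frac{1-e^{-s}}{1-\delta_t+\delta_te^{-s}}\,ds,\qquad\text{so that}\quad\pi_i-\delta_t=-v_t\psi_t'(R_{t,i}).$$
We have $\psi_t''(z)=e^{-z}/(1-\delta_t+\delta_te^{-z})^2$. Hence, uniformly in $t$,
$$0<\psi_t''\le C(1+|\psi_t'|),\qquad|\psi_t'|\le C(1+\psi_t),\qquad c\min(z^2,1)\le\psi_t(z)\le|z\psi_t'(z)|.$$
Moreover $|\psi_t'(z)|\ge c\min(|z|,1)$ and $\psi_{t+1}=(1+O(1/t))\psi_t$.

Let $\Psi_t=\sum_i\psi_t(R_{t,i})$ and $n_t=\|(\psi_t'(R_{t,i}))_i\|$. Then $\Psi_t\le Cn_t\log t$, and (1) gives $\mathbb E_tg_t^2\le Cv_t(1+n_t)$. Writing $e_i$ for the coordinate vectors,
$$\Delta R_t=\eta_tg_tK(\theta_t)e_{i_t}+\tilde O(\eta_t^2g_t^2)+O(1/t).$$
Taylor's formula therefore gives
$$\mathbb E_t\Delta\Psi_t\le-c\eta_tv_tn_t^2+\tilde O\big(\eta_t^2v_t(1+n_t)^2+(1+n_t)/t\big).$$

Put $Y_t=\log(1+\Psi_t)$, so that $|\Delta Y_t|\le\tilde O(\eta_t|g_t|)+O(1/t)$. If $Y_t\ge\varepsilon$, then $n_t\ge c_\varepsilon$. The error term above is then negligible, because $a>0$ and $a+b<1$. By concavity of the logarithm,
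$$\mathbb E_t\Delta Y_t\le-c_\varepsilon\,\eta_tv_tn_t/\log t,\qquad\operatorname{Var}_t\Delta Y_t=\tilde O(\eta_t^2v_tn_t+t^{-2}).$$
Lemma 9 applies for every $\varepsilon>0$. Hence $\Psi_t\to0$, and so $R_t\to0$. ∎

### C.2. Motion along the constraint set

Let $P=I-J^TK^{-1}J$. Set $\gamma_t=\omega_t$ in the norm phase and $\gamma_t=h_t^2v_t/(4N)$ in the sharpness phase. In each phase the other of these two rates is $o(\gamma_t)$; on the line $2a+b=1$ this uses $L\ge2$. Also $\gamma_t\to0$ and $\sum\gamma_t=\infty$.

**Lemma 11** *Let $u$ be smooth on the regular set and let $\varepsilon>0$. Almost surely, for all large $s$ and all $t>s$,*
$$u(\vartheta_t)-u(\vartheta_s)\le\varepsilon-\sum_{k=s}^{t-1}\gamma_k\big(\langle P\nabla u,\nabla\Phi\rangle(\vartheta_k)-\varepsilon\big).\tag{3}$$

**Proof** Let $r(\vartheta)=q(\vartheta)-\mathbf 1$, so that $r(\vartheta_t)=R_t/m_t$. We first correct $u$ so that the fast relaxation of $r$ does not move it.Let $F_0=u-\langle K^{-1}J\nabla u,r\rangle$. Since $JP=0$, we have $J\nabla F_0=Z_0r$ for a smooth matrix field $Z_0$. Since $K\succ0$, the equation $KQ+QK=-(Z_0+Z_0^T)$ has a smooth symmetric solution $Q$. Put $F=F_0+\frac12r^TQr$. Then
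$$F=u+O(\|r\|),\qquad\nabla F=P\nabla u+O(\|r\|),\qquad J\nabla F=\Omega r+O(\|r\|^2),$$
where $\Omega=Z_0+KQ$ is antisymmetric.

Differentiate the $i$th coordinate of $J\nabla F$ along $\nabla q_i$ and sum over $i$. Using $\operatorname{tr}(\Omega K)=0$ and $\sum_i\nabla^2q_i\nabla q_i=\frac12\nabla S$, we obtain
$$\sum_i\nabla q_i^T\,\nabla^2F\,\nabla q_i=-\tfrac12\langle P\nabla u,\nabla S\rangle+O(\|r\|).\tag{4}$$

Now suppose $\|R_t\|\le\sigma$ for a small constant $\sigma$, and write $r=r(\vartheta_t)$ and $D_t=h_tv_tm_t\|r\|^2$. Then
$$\pi_i-\delta_t=-v_tm_tr_i(1+O(\sigma)),\qquad\mathbb E_t[g_t^2\mid i_t]=v_t(1+O(\sigma)).$$
Expand $F$ along (2). The term linear in $g_t$ has mean $O(\sigma D_t)+o(\gamma_t)$, because $r^T\Omega r=0$. The quadratic term is given by (4). Thus
$$\mathbb E_t\Delta F=-\Big\langle P\nabla u,\ \omega_t\vartheta_t+\frac{h_t^2v_t}{4N}\nabla S\Big\rangle+O\big(\sigma(D_t+\gamma_t)\big)+o(\gamma_t).$$
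In the same way, $K\succeq cI$ gives $\mathbb E_t\Delta\|r\|^2\le-cD_t+C\gamma_t$.

Let $\tilde F=F+\varepsilon\|r\|^2$, and take $\sigma$ to be a small multiple of $\varepsilon$. Then
$$\mathbb E_t\Delta\tilde F\le-\gamma_t\big(\langle P\nabla u,\nabla\Phi\rangle-C\varepsilon\big)-c\varepsilon D_t.$$
Because $J\nabla\tilde F=O(\|r\|)$, the increment $\Delta\tilde F$ differs from its value at $g_t=0$ by $O(h_t|g_t|(\|r\|+h_t))$. So $\operatorname{Var}_t\Delta\tilde F\le Ch_t(D_t+\gamma_t)$.

Apply Lemma 8 to $\Delta\tilde F\cdot\mathbb 1(\vartheta_t\in\mathcal K,\|R_t\|\le\sigma)$. Take $B_t$ to be $D_t+\gamma_t$ times the same indicator, and the tolerance to be a small multiple of $\varepsilon$. By Lemma 10, the indicator is eventually one and $(\tilde F-u)(\vartheta_t)\to0$. This proves (3) after rescaling $\varepsilon$. ∎

### C.3. The norm and sharpness phases

The KKT points are the points of $\mathcal M$ where $P\nabla\Phi=0$. By Sard's theorem, the values of $\Phi$ at those in $\mathcal K$ form a compact null set. Call a nondegenerate closed interval *free* if it avoids this set. Every nondegenerate interval contains a free one.

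By Lemma 10, all limit points lie in $\mathcal M$. So $\|P\nabla\Phi\|^2\ge c$ at all late iterates whose value lies in a given free interval. The steps tend to zero, so (3) with $u=\Phi$ shows that this interval is crossed upward only finitely often. Hence $\Phi(\vartheta_t)$ converges.

Applying (3) to the coordinate functions and their negatives gives $\|\vartheta_t-\vartheta_s\|\le o(1)+C\sum_{k=s}^{t-1}\gamma_k$ as $s\to\infty$. Suppose a limit point had $P\nabla\Phi\ne0$. Then $\|P\nabla\Phi\|^2\ge c$ on arbitrarily late stretches with $\sum\gamma_k\ge c$. By (3), $\Phi$ would drop by a fixed amount on each of them, contradicting its convergence. This proves Theorem 4 for $a+b<1$. ∎

**Proof of Proposition 5** We have $R_{t_0}=0$. Use the high-probability forms of Lemmas 8 and 9 in the two preceding proofs. For fixed $\sigma$ and $\varepsilon$, with probability tending to one, both $\|R_t\|\le\sigma$ and (3) for $u=\Phi$ hold from $t_0$ through the exit time from $\mathcal K$. In particular, $\|r(\vartheta_t)\|\le\sigma/m_{t_0}=o(1)$ throughout.

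An exit point would therefore lie within $o(1)$ of $\mathcal M\cap\partial\mathcal K$. Reaching it requires an upward crossing of a fixed free interval just above $\Phi(\vartheta^\star)$. For small $\varepsilon$, this contradicts (3). ∎

### C.4. The margin phase

Now let $a+b>1$. Define $A_t=L\eta\,t^{1-a}(\log t)\,m_t^{-2/L}$, so that
$$\omega_tA_tm_t=(1+O(1/t))h_t,\qquad\Delta A_t=L\omega_tA_t(m_t+O(1)).$$
Introduce multipliers, a KKT residual and a potential:
$$\lambda_i=\frac{A_tm_t\pi_i}{N},\qquad d_t=\vartheta_t-\sum_i\lambda_i\nabla q_i(\vartheta_t),\qquad G_t=\tfrac12\|\vartheta_t\|^2+A_t\hat L(\theta_t).$$
Nonsingularity of $K$ gives $\|\lambda\|\le C(1+\|d_t\|)$.

We have $\eta_t\|\pi\|=\tilde O(\|\lambda\|/t)$. Since $\ell(z)\le C(1+|z|)|\ell'(z)|$, we also have $A_t\hat L(\theta_t)=\tilde O(\|\lambda\|)$. Along a step, the first two derivatives of $\hat L$ are $\tilde O(\hat L(\theta_t))$. By (1) and Taylor's formula,
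$$\mathbb E_t\Delta\tfrac12\|\vartheta_t\|^2=-\omega_t\langle\vartheta_t,d_t\rangle+\mathrm{rem},\qquad A_{t+1}\mathbb E_t\Delta\hat L=-\omega_t\|d_t-\vartheta_t\|^2+\mathrm{rem},$$
where each remainder is $\tilde O(t^{-1-a}+t^{-a-b})(1+\|\lambda\|^2)$. Add these two identities and the term $\Delta A_t\,\hat L(\theta_t)$. Writing $q_i=q_i(\theta_t)$ and using Euler's identity, we get
$$\mathbb E_t\Delta G_t=-\omega_t\|d_t\|^2+\frac{L\omega_t}{N}\sum_iA_t\big[(m_t+O(1))\ell(q_i)-\pi_iq_i\big]+\mathrm{rem}.$$

We bound each summand in two cases.

- If $q_i\ge m_t/2$, the bracket equals $\pi_i(m_t-q_i+O(1))$, and $m_t-q_i=\log\lambda_i+O(\log m_t)$. So the summand is at most $C(1+\lambda_i^2)(\log m_t)/m_t$.
- If $q_i<m_t/2$, then $\lambda_i\ge t^{(1-a)/3}$. So the summand is $\tilde O(\lambda_i)\le\lambda_i^2/m_t$.

Therefore
$$\mathbb E_t\Delta G_t\le-\tfrac12\omega_t\|d_t\|^2+C\omega_t(\log m_t)/m_t.$$
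The last term is summable. At the finitely many times where this estimate does not apply, we use $(\mathbb E_t\Delta G_t)_+$ as the upper bound. Then (F1) gives $\sum\omega_t\|d_t\|^2<\infty$.

By (2), $\|\Delta\vartheta_t\|\le C\omega_t(1+\|d_t\|)+Ch_t\xi_t$, and $\sum h_t\xi_t<\infty$ almost surely. Consider a late stretch with $\sum\omega_k\in[\varepsilon,2\varepsilon]$. By Cauchy–Schwarz the iterate moves at most $C\varepsilon+o(1)$ on it, and the stretch contains a time with $d_k=o(1)$. So every limit point is attained along a subsequence with $d_t\to0$.

Along such a subsequence $\lambda$ is bounded, while $\lambda_i=t^{(1-a)(1-\max(q_i(\vartheta_t),0))+o(1)}$. Hence the limit has all margins at least $1$, and $\lambda_i\to0$ whenever its $i$th margin exceeds $1$. Together with $d_t\to0$ and $\lambda\ge0$, these are the KKT conditions. ∎

## Appendix D. Proof of Theorem 6

Sparse solutions are usually not regular, so we need a different argument.

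### D.1. A capped entropy

Let $\beta_t=\theta_t\odot\theta_t$ and $\chi_t=\beta_t/m_t$. Let $Z$ be the matrix with rows $y^{(i)}(x^{(i)},-x^{(i)})$, so that $q(\theta_t)=Z\beta_t$. Splitting $w$ into positive and negative parts, it suffices to prove the theorem for $\chi_t$ and the corresponding linear programs over $\chi\ge0$.

One step multiplies $\beta_{t,j}$ by $(1+2\eta_tg_tZ_{i_tj})^2$. Let $\kappa(z)=z-\log(1+z)$, which lies in $[z^2/3,z^2]$ for $|z|\le1/2$. Then
$$\log\beta_{t,j}=\log\beta_{1,j}+(Z^T\Lambda_t)_j-E_{t,j},\tag{5}$$
where
$$\Lambda_t=4\sum_{k<t}\eta_kg_ke_{i_k},\qquad E_{t,j}=2\sum_{k<t}\kappa(2\eta_kg_kZ_{i_kj})\ge0.$$

**Lemma 12** *There is a deterministic $C_0$ such that $\|\chi_t\|_1\le C_0(1+\|Z\chi_t\|_\infty)$ for all $t\ge2$.*

**Proof** Let $I=\{j:\beta_{t,j}>\beta_{1,j}\}$. By (5), the columns of $Z$ indexed by $I$ have positive inner product with $\Lambda_t$, so their convex hull avoids $0$. There are only finitely many index sets with this property. Hence $\|Z_I\beta_{t,I}\|_\infty\ge c\|\beta_{t,I}\|_1$. The other coordinates are at most their initial values, and $m_t$ is bounded below. ∎

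Fix a large constant $T\ge4C_0$. Let $\phi(s)=s$ for $s\le T$ and $\phi(s)=T+T\log(s/T)$ for $s>T$. For $\alpha\ge0$ with $\|\alpha\|_1\le T/2$, define
$$W(\alpha,\chi)=\phi(\|\chi\|_1)+\sum_j\alpha_j\big(\log(\alpha_j/\chi_j)-1\big).$$
For $\|\chi\|_1\le T$ this is the unnormalized relative entropy. For $\|\chi\|_1>T$, the log-sum inequality gives
$$W(\alpha,\chi)\ge T/10+(T/2)\log(\|\chi\|_1/T).\tag{6}$$
So $W\ge0$, and $W(\alpha_n,\chi_n)\to0$ implies $\alpha_n-\chi_n\to0$. Conversely, if $\chi_n\to\alpha$ and $s_n\to1$, then $W(s_n\alpha,\chi_n)\to0$.

Write $\phi'_t=\phi'(\|\chi_t\|_1)$ and $\mu_t=\log(m_{t+1}/m_t)$. Concavity of $\phi$, the identity $s\phi'(s)=\min(s,T)$, and (5) give
$$\begin{aligned}\Delta W(\alpha,\chi_t)\le{}&4\eta_tg_t\big(\phi_t'\,(Z\chi_t)_{i_t}-(Z\alpha)_{i_t}\big)+C\eta_t^2g_t^2\\&-\mu_t\big(\min(\|\chi_t\|_1,T)-\|\alpha\|_1-C(\eta_t+\mu_t)\big).\end{aligned}\tag{7}$$
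The first line comes from the SGD step, and the second from replacing $m_t$ by $m_{t+1}$.

### D.2. The norm and sharpness phases

Let $\mathcal C=\{\alpha\ge0:Z\alpha=\mathbf 1,\ \|\alpha\|_1\le T/2\}$, which is nonempty for large $T$. Put
$$V_t=\min_{\alpha\in\mathcal C}W(\alpha,\chi_t),\qquad\hat q=Z\chi_t,\qquad p_i=\phi_t'\hat q_i-1,\qquad\bar\delta_t=\delta_t+\sum_i\pi_i\mathbb 1(\hat q_i\le\tfrac12).$$
The $p_i$ are uniformly bounded, and (7) yields
$$\Delta V_t\le U_t:=4\eta_tg_tp_{i_t}+C\eta_t^2g_t^2+C\mu_t.$$
The next lemma holds whenever $a,b\ge0$ and $a+b\le1$.

**Lemma 13** *For $T$ large enough, $\mathbb E_tg_t^2\le C\bar\delta_t$ and $\mathbb E_t[g_tp_{i_t}]\le0$. If $V_t\ge\varepsilon$ or $\|\hat q-\mathbf 1\|_\infty\ge\varepsilon$, then $\mathbb E_t[g_tp_{i_t}]\le-c_\varepsilon\bar\delta_t$.*

**Proof** If $\hat q_i>1/2$, then $\pi_i^2\le e^{-m_t}\le2\delta_t$. With (1), this proves the first claim.

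Consider any sequence of states that obey Lemma 12 and have $\hat q\to\mathbf 1$. Its limit points lie in $\mathcal C$, so $V\to0$ along it. Thus $V_t\ge\varepsilon$ forces $\|\hat q-\mathbf 1\|_\infty\ge\varepsilon'$ for some $\varepsilon'>0$, and it suffices to treat the second condition.

We have $N\,\mathbb E_t[g_tp_{i_t}]=\sum_i(\pi_i-\delta_t)p_i$. The factor $\pi_i-\delta_t$ has the sign of $1-\hat q_i$. Since $m_t\ge m_1>0$,
$$|\hat q_i-1|\ge\varepsilon\quad\Longrightarrow\quad|\pi_i-\delta_t|\ge c_\varepsilon\max(\pi_i,\delta_t).\tag{8}$$
If $\|\chi_t\|_1\le T$, then $p_i=\hat q_i-1$. All terms of the sum are nonpositive, and (8) gives the result.

If $\|\chi_t\|_1>T$, every term is at most $\delta_t$, and every term with $\hat q_i\le1/2$ is at most $-c\pi_i$. By Lemma 12, some $i$ has $|\hat q_i|\ge\|\chi_t\|_1/(2C_0)\ge2$. For this $i$, $p_i$ has the sign of $\hat q_i-1$, and $|p_i|\ge T/(2C_0)-1$. By (8), its term is at most $-(N+1)\max(\pi_i,\delta_t)$ when $T$ is large. The sum is therefore at most $-c\bar\delta_t$. ∎

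Now let $a,b>0$ and $a+b<1$, so that $\mu_t=o(\eta_t\delta_t)$. When $V_t\ge\varepsilon$ and $t$ is large, Lemma 13 gives $\mathbb E_tU_t\le-c_\varepsilon\eta_t\bar\delta_t$ and $\operatorname{Var}_tU_t\le C\eta_t^2\bar\delta_t$. By Lemma 9, $V_t\to0$. Hence $\chi_t$ is bounded and $Z\chi_t\to\mathbf 1$.

It follows that $\pi_i=\delta_t^{1+o(1)}$, so $\mathbb E_t[g_t^2\mid i_t]\sim\delta_t$ by (1). Let $\Gamma_t=\sum_{k<t}\eta_k^2\delta_k$, and apply (F2) to $E_{t,j}$.

- In the norm phase, $\Gamma_t$ is bounded and so is $E_{t,j}$. Set $s_t=\log m_t$ and $\tilde c_j=1$.
- In the sharpness phase, $\Gamma_t\ge c\log t\gg\log m_t$ and $E_{t,j}/\Gamma_t\to\frac4N\sum_iZ_{ij}^2$. Set $s_t=4\Gamma_t/N$ and $\tilde c_j=\sum_iZ_{ij}^2$.

Suppose $\chi_t\to\chi$ along a subsequence. In both cases, (5) shows that $\limsup(Z^T\Lambda_t)_j/s_t\le\tilde c_j$ for all $j$, with convergence to $\tilde c_j$ whenever $\chi_j>0$. For any $\alpha\ge0$ with $Z\alpha=\mathbf 1=Z\chi$, we conclude that
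$$\langle\tilde c,\chi\rangle=\lim\frac{\langle Z\chi,\Lambda_t\rangle}{s_t}=\lim\frac{\langle Z\alpha,\Lambda_t\rangle}{s_t}\le\langle\tilde c,\alpha\rangle.$$
So $\chi$ is a global optimum. ∎

### D.3. The margin phase

Let $\mathcal C^\star$ be the solution set of $\min\{\|\alpha\|_1:\alpha\ge0,\ Z\alpha\ge\mathbf 1\}$, and let $\nu$ be the optimal value. Take $T\ge4\nu$. For $s\in(1,2]$, let $V^s(\chi)=\min_{\alpha\in\mathcal C^\star}W(s\alpha,\chi)$.

We apply (7) with comparator $s\alpha$. The flips contribute $O(\eta_t\xi_t)$, which is almost surely summable. If $(Z\chi_t)_{i_t}>(1+s)/2$, then $\eta_t\pi_{i_t}\le\eta t^{-a-(1-a)(1+s)/2}$, which is also summable. Otherwise the factor multiplying $4\eta_tg_t$ is at most $-(s-1)/2$. So for large $t$,
$$\Delta V^s(\chi_t)\le-(s-1)\eta_t\pi_{i_t}-\mu_t\big(\min(\|\chi_t\|_1,T)-s\nu-o(1)\big)+\sigma_t,\tag{9}$$
where $\sigma_t\ge0$ and $\sum\sigma_t<\infty$.

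*Feasibility.* Summing (9) with $s=2$ gives $\sum_{k\le t}\eta_k\pi_{i_k}=O(\log\log t)$. By (5), $\|\beta_t\|=\tilde O(1)$. Let $\bar\pi_k$ be the average of the $\pi_i$ at time $k$. By (F2), $\sum_{k\le t}\eta_k\bar\pi_k=O(\log\log t)$.

The first two derivatives of $\log\hat L$ are $\tilde O(1)$ along the trajectory. Hence
$$\mathbb E_t\Delta\log\hat L\le\tilde O(\eta_t\delta_t+\eta_t^2\bar\pi_t),\qquad\operatorname{Var}_t\Delta\log\hat L\le\tilde O(\eta_t\delta_t+\eta_t^2\bar\pi_t).$$
Summing over dyadic blocks and using $a>0$ shows that these bounds are summable. By (F3), $\hat L(\theta_t)\le2\hat L(\theta_k)$ for all large $k$ and all $t\ge k$.

Some $k\in[t/2,t]$ has $\bar\pi_k=\tilde O(t^{a-1})$, and then $\hat L(\theta_k)\le2\bar\pi_k$. Therefore $\hat L(\theta_t)=\tilde O(t^{a-1})$, which gives $\liminf_t\min_i(Z\chi_t)_i\ge1$.

*Optimality.* Fix $\varepsilon>0$. For $s$ close enough to $1$, every $\chi>0$ with $Z\chi\ge\mathbf 1/s$ and $\|\chi\|_1\le s^2\nu$ has $V^s(\chi)\le\varepsilon$. Otherwise, counterexamples with $s\to1$ would have a limit point in $\mathcal C^\star$, contradicting the continuity property stated after (6).

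So at late times with $V^s(\chi_t)>\varepsilon$ we have $\|\chi_t\|_1>s^2\nu$, and (9) gives $\Delta V^s\le-c\mu_t+\sigma_t$. At all late times, $\Delta V^s\le o(1)$. Since $\sum\mu_t=\infty$, we get $\limsup V^s(\chi_t)\le\varepsilon$. Letting $\varepsilon\to0$ and $s\to1$ shows that $\operatorname{dist}(\chi_t,\mathcal C^\star)\to0$. ∎

## Appendix E. Proof of Theorem 7

Write $w=(w^{(1)},w^{(2)},w^{(3)})$ according to the three blocks of $x$. The test margin is Gaussian, with mean $\epsilon w^{(2)}$ and variance $\|w^{(1)}\|^2+\epsilon^4\|w^{(3)}\|^2$.

By Wendel's theorem [24], the vectors $y^{(i)}x_1^{(i)}$ lie in an open half-space with probability $\Pr[\mathrm{Bin}(N-1,\frac12)\le d-1]\ge1-e^{-cd}$. On this event there is a probability vector $\alpha^\circ$, supported on the columns of $Z$ from block 1, with $Z\alpha^\circ\ge\gamma\mathbf 1$ for some $\gamma>0$. Almost surely, block 3 spans $\mathbb R^N$, the span of block 1 does not contain $\mathbf 1$, and no entry of $Z$ is zero.

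The constants in the conditions on $\epsilon$ below depend only on the draws $(y^{(i)},x_1^{(i)},x_3^{(i)})$, whose law does not involve $\epsilon$. So for small enough $\epsilon$ these conditions hold with probability at least $1-e^{-cd}$. Assumption 3 holds for small $\eta_0$, since $(0,1/\epsilon,0)$ interpolates.

### E.1. Noise and annealing

We solve the three programs of Theorem 6 by duality. Let $Z_j$ denote a column of $Z$.

*Margin phase.* An optimal dual vector $\lambda\ge0$ has $\|\lambda\|_1\le1/\gamma$. Outside block 1, $|\langle Z_j,\lambda\rangle|\le C\epsilon<1$. By complementary slackness, every optimum has $w^{(2)}=0$.

*Sharpness phase.* Dual feasibility reads $|\langle Z_j,\lambda\rangle|\le c_j$. On block 3 this forces $\|\lambda\|\le C\epsilon^2$. On block 2 the left side is then at most $C\epsilon^3$, which is less than $c_j=N\epsilon^2$. Again every optimum has $w^{(2)}=0$.

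In both cases the optima are nonzero, so $\mathrm{err}_t\to1/2$.

*Norm phase.* Choose $\lambda$ orthogonal to block 1, with $\langle\mathbf 1,\lambda\rangle=1/\epsilon$ and $\|\lambda\|\le C/\epsilon$. Then $|\langle Z_j,\lambda\rangle|$ equals $1$ on block 2 and is at most $C\epsilon<1$ elsewhere. So $(0,1/\epsilon,0)$ is the unique optimum, and $\mathrm{err}_t\to0$. ∎

### E.2. No noise

Here $g_t>0$. Let $\Pi_t=\sum_{k<t}\eta_kg_k$. For larger batches, average $g_k$ and $g_kZ_{i_kj}$ over the batch; the estimates are unchanged.

Since $\beta_1=\mathbf 1$, the update gives $w_t^{(2)}\le2(e^{4\epsilon\Pi_t}-1)$. For small $\eta_0$, (5) gives
$$\sum_j\alpha_j^\circ\log\beta_{t,j}\ge(4\gamma-C\eta_0)\Pi_t\ge2\gamma\Pi_t.$$
The two coordinates of $\beta_t$ belonging to one feature have product at most $1$. Hence $\|w_t^{(1)}\|\ge e^{2\gamma\Pi_t}-1$.

For $\epsilon\le\gamma/4$, convexity of the exponential gives $w_t^{(2)}\le\|w_t^{(1)}\|$. Therefore $\mathrm{err}_t\ge\Pr[\mathcal N(0,1)\ge\epsilon]\ge1/2-\epsilon$. ∎

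### E.3. No annealing

First let $b>1$. Almost surely there are only finitely many flips. We have $\Pi_t\to\infty$, since otherwise $\theta_t$ would converge and the $\pi_i$ would stay bounded below. The flips change the logarithmic bounds of Section E.2 by $O(1)$. So $|w_t^{(2)}|/\|w_t^{(1)}\|=O(e^{(4\epsilon-2\gamma)\Pi_t})\to0$, and $\mathrm{err}_t\to1/2$.

Now let $0\le b\le1$, and use the notation of Section D.2. We have $\mu_t=o(\delta_t)$. For small $\eta$ and large $t$, Lemma 13 and the bound $e^z\le1+z+z^2$ give
$$\mathbb E_te^{U_t}\le1\ \text{ if }V_t\ge1\text{ or }\|\hat q-\mathbf 1\|_\infty\ge\tfrac12,\qquad\mathbb E_te^{U_t}\le1+C\delta_t\ \text{ otherwise.}$$
Hence $\mathbb Ee^{V_t}\le C\sum_{k<t}\delta_k$.

Let $H_t=\sum_{k<t}g_k^2$. By (1) and (F2), eventually $H_t\ge\frac13\sum_{k<t}\delta_k$, which diverges. Thus $V_t+|\log m_t|=o(H_t)$ in probability.

By (6), $\log\|\chi_t\|_\infty\le C(1+V_t)$. In the other direction, $W(\alpha,\chi)\ge-C-\|\alpha\|_1\log\|\chi\|_\infty$, and $\|\alpha\|_1$ is bounded below on $\mathcal C$. Therefore
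$$\big|\log\|\beta_t\|_\infty\big|=o(H_t)\quad\text{in probability.}\tag{10}$$

Let $j$ be either of the two columns from block 2, so that $Z_j=\pm\epsilon\mathbf 1$. Write $Z_j=Z\alpha$, with $\alpha\ge0$ supported on block 3 and $\|\alpha\|_1\le C/\epsilon$. We have $E_{t,j}\ge2\eta^2\epsilon^2H_t$, while $E_{t,l}\le C\eta^2\epsilon^4H_t$ for $l$ in block 3. By (5),
$$\log\beta_{t,j}=\sum_l\alpha_l(\log\beta_{t,l}+E_{t,l})-E_{t,j}\le\|\alpha\|_1\log\|\beta_t\|_\infty-(2-C\epsilon)\eta^2\epsilon^2H_t.$$
With (10), this gives $|w_t^{(2)}|\le e^{-cH_t}$ with probability tending to one.

Also by (5), the two coordinates of $\beta_t$ belonging to any feature have product at most $e^{-cH_t}$. So (10) implies $\|w_t\|_\infty=e^{o(H_t)}$. The mean of the test margin is therefore negligible compared with its standard deviation, and $\mathrm{err}_t\to1/2$ in probability. ∎
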